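\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf The Minimax Sample Size for Evaluating Long Threshold Regimes
from Partially Compatible Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold-based Dynamic Treatment Regimes (DTRs) are applied at many visits, and the chance that a patient's record agrees with a candidate regime at all of them can decay exponentially. We determine how much the disagreeing records are worth. Patients are treated for $T$ stages under a guideline cutoff, and the candidate regime moves that cutoff by $\delta$. The biomarker carries standard Gaussian measurement noise that affects the patient only through treatment; the disease dynamics are hidden and otherwise arbitrary. Estimators that discard incompatible trajectories need a sample size $n$ with $\log n$ of order at least $T\delta$. We prove that the minimax sample size, both for estimating the value and for selecting the cutoff, satisfies
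\[
\log n=\frac{1+o(1)}{2\pi}\,T\delta^2\log\log(1/\delta)
\qquad(\delta\to0,\ T\delta^2\to\infty).
\]
An explicit weighting estimator attains this bound without fitting any model. When $T\delta^2$ is fixed and $\log T=(\log n)^\beta$, the minimax error is $n^{-\min(1/2,\,1/\beta)+o(1)}$. Nearly parametric accuracy is thus possible even when no sampled patient is compatible with the regime. For unknown smooth noise and $\delta^{-2}\ll T\ll\delta^{-3}$, the exact order of $\log n$ is $T\delta^2\log(1/\delta)$.
\end{abstract}

\section{Introduction}

Dynamic Treatment Regimes (DTRs) describe how therapy should respond to a patient's changing condition \citep{murphy,robins}. In chronic disease the rule is often a threshold: treat whenever a biomarker, such as the CD4 count, is at or below a cutoff \citep{cain,orellana}. Records collected under one cutoff then invite the question of whether another would have a higher expected outcome, or \emph{value}.

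Inverse probability weighting (IPW) answers such questions using the patients whose treatments agree with the candidate regime at every stage. These patients become rare as the number of stages grows. Markov or mixing assumptions can avoid the resulting exponential cost \citep{kallus,hu}, but exponential lower bounds persist even in small models with hidden states \citep{jajoo}. \citet{ye} and \citet{si} instead propose to retain trajectories that agree with the regime only in part. \citet{si} observe in particular that patients close to a decision boundary are nearly interchangeable, and admit them through tolerance windows. Their analysis is for a fixed number of stages under positivity, and its relative gains over IPW vanish as the sample grows. It leaves open how much information partially compatible trajectories contain.

Measurement noise gives the interchangeability of near-boundary patients an exact meaning: two patients in the same condition can fall on opposite sides of a cutoff by chance. \citet{eckles} use this \emph{noise-induced randomization} for a single decision, with weights that balance the latent biomarker. For repeated decisions, \citet{ghosh} identify the derivative of the value with respect to the cutoff, and estimate the associated marginal policy effect at rate $n^{-2/5}$ for a fixed or discounted horizon. They need no measurement model, but their target is an infinitesimal change. A change of size $\delta$ sustained over $T$ stages can alter of order $T\delta$ decisions per patient, and these decisions may interact.

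We determine the minimax sample size for such a sustained change, under a sequential version of the noise assumption of \citet{eckles}. Optimal borrowing reduces its logarithm from order at least $T\delta$ to $T\delta^2\log\log(1/\delta)/(2\pi)$, and the constant is exact. For fixed large $T\delta^2$, this replaces a requirement of $\exp(c\sqrt T)$ patients by a power of $\log T$. The iterated logarithm is the price of not observing the true biomarker.

Our Truncated Compatibility Weighting (TCW) estimator truncates a power series of trajectory weights. Such expansions were developed for randomized treatments by \citet{tang} and \citet{farias22,farias23}. Here treatment is a deterministic function of the observed data, so there is no importance ratio to expand, and we construct a substitute from oscillating kernels at the cutoff. We also draw on complex-analytic bounds for linear estimators \citep{psw}, Fourier methods for normal mixtures \citep{kim}, and lower bounds by moment matching \citep{lns}.

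Section~\ref{sec:background} sets out the model and the cost of strict compatibility. Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:minimax} states the minimax results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the supplementary materials.

\section{Background}\label{sec:background}

\subsection{Threshold Regimes: Notation and Framework}

At stages $t=1,\dots,T$ we record a biomarker $X_t\in\mathbb R$ and a treatment $A_t\in\{0,1\}$, and at the end an outcome $Y$. Overbars denote full histories. The data are $n$ independent copies of $(\bar{\bm X},\bar{\bm A},Y)$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. We assume the following.
\begin{itemize}
\item[(B1)] Hidden Dynamics: There are unobserved states $S_1,\dots,S_{T+1}$ in arbitrary standard Borel spaces, with $S_1\sim P_0$. Given everything up to and including $A_t$, the state $S_{t+1}$ has law $P_t(\cdot\mid S_t,A_t)$. The outcome is $Y=y(S_{T+1})\in[-1,1]$.
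\item[(B2)] Gaussian Noise: Given $S_t$ and everything earlier, $X_t\sim\mathcal N(U_t,1)$, where $U_t$ is a real function of $S_t$.
\item[(B3)] Guideline Treatment: In the data, $A_t=\I(X_t\le c_t)$ for known cutoffs $c_t$.
\end{itemize}
The state may contain all earlier states and treatments, so (B1) allows unlimited memory and arbitrary delayed effects. Its content is that measurement noise influences the future only through treatment. In (B2) the unit is the noise standard deviation. As in \citet{eckles}, a lower bound on that standard deviation suffices, since extra noise can be absorbed into $S_t$. In Section~\ref{sec:smooth} only, we replace (B2) by the following.
\begin{itemize}
\item[(B2$'$)] Smooth Noise: Given $S_t$ and everything earlier, $X_t$ has an unknown, twice differentiable density $f=f_t(\cdot\mid S_t)$ with $\int f'^2/f\le M$ and $\sup|f''|\le M$.
\end{itemize}

We translate the biomarkers so that $c_t=0$. The regime with thresholds $\bm\psi=(\psi_1,\dots,\psi_T)$ sets $A_t=\I(X_t\le\psi_t)$ and leaves the other mechanisms unchanged. Its value is $V(\bm\psi)$, written $V(\psi)$ when all thresholds equal $\psi$. Throughout,
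\[
|\psi_t|\le\delta\le e^{-1},\qquad D^2=T\delta^2,\qquad v=\sqrt{\log(1/\delta)}.
\]
The minimax risk and the minimax sample size are
\[
\cR_n(T,\delta)=\inf_{\widehat V}\,\sup\,\big[\E\{\widehat V-V(\delta)\}^2\big]^{1/2},
\qquad
n_\epsilon(T,\delta)=\min\{n:\cR_n(T,\delta)\le\epsilon\},
\]
where the supremum is over all models satisfying (B1)--(B3).

\subsection{Inverse Probability Weighting: The Cost of Strict Compatibility}

A patient deviates from the regime $\psi=\delta$ at stage $t$ exactly when $0<X_t\le\delta$. Every propensity given the observed history is zero or one, so positivity fails. A tolerance window wide enough to admit every patient returns the sample mean, which estimates $V(0)$ rather than $V(\delta)$. Admitting only patients with few deviations is also costly.

\begin{lemma}[Cost of Discarding]\label{lem:discard}
Suppose an estimator of $V(\delta)$ uses all covariates and treatments, but uses outcomes only from patients with at most $T\delta/6$ deviations. Its worst-case root mean squared error under (B1)--(B3) is at least $1-n\exp(-T\delta/24)$.
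\end{lemma}

\section{Methodology}\label{sec:method}

Given $U_t=u$, the guideline treats with probability $p^1(u)=\Phi(-u)$ and withholds treatment with probability $p^0(u)=\Phi(u)$. The regime raises the first probability, and lowers the second, by
\[
\mu_t(u)=\int_0^{\psi_t}\phi(x-u)\,dx .
\]
We seek weights that reproduce this change without knowledge of $u$. For a bounded function $g$ of the biomarker, define its effects on the two arms by
\[
g^1(u)=\int_{-\infty}^0g(x)\phi(x-u)\,dx,\qquad g^0(u)=\int_0^\infty g(x)\phi(x-u)\,dx .
\]
The ideal stage weight is $1+g(X_t)$ with $g^1=\mu_t$ and $g^0=-\mu_t$. Two kinds of error must be distinguished. An error that moves probability between the arms accumulates over stages through its square. An error in the total mass $g^1+g^0$ accumulates linearly and must be much smaller. We make it small by using only high frequencies, which the noise removes.

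\subsection{Compatibility Kernels}

Fix a bandwidth $h$. Let $E(y)=e^{2\ii y}\sin(y)/y$, and for $j\ge1$ put
\begin{gather*}
E_j=\sum_{l=j+1}^{2j}\binom{2j}{l}E^l(1-E)^{2j-l},\\
Q_{t,j}(y)=\frac1{(j-1)!}\int_0^1e^{3s^2\psi_t^2/2}\Big(y-\frac{s\psi_t}{h}\Big)^{j-1}ds .
\end{gather*}
The polynomial defining $E_j$ is of the maximally flat type used in filter design \citep{daubechies}. The compatibility kernels are $\gamma_{t,0}=0$ and
\[
\gamma_{t,j}(x)=\frac{\psi_t}{h}\,e^{-3x^2/2}\,\Re\,(Q_{t,j}E_j)^{(j)}(x/h),
\]
where the superscript $(j)$ denotes the $j$th derivative.

\begin{lemma}[Kernel Properties]\label{lem:kernel}
There is a universal $C_1\ge1$ with the following property. If $\delta\le h\le1/(2v)$, then for all $j\ge1$ and $u\in\mathbb R$:
\begin{itemize}
\item[(i)] $|\gamma_{t,j}(x)|\le C_1^j(\delta/h)(1+|x|/h)^{-2}$ for all $x$;
\item[(ii)] $|\gamma_{t,j}^1(u)-\mu_t(u)|\le\delta(C_1h)^je^{-3u^2/8}$, and $|\mu_t(u)|\le2\delta e^{-3u^2/8}$;
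\item[(iii)] $|\gamma_{t,j}^1(u)+\gamma_{t,j}^0(u)|\le\delta^2(C_1h)^j$.
\end{itemize}
\end{lemma}

\subsection{The TCW Estimator and Bias Characterization}

We collect the successive corrections in a power series,
\[
w_t(z,x)=1+\sum_{j\ge1}z^j\{\gamma_{t,j}(x)-\gamma_{t,j-1}(x)\}.
\]
Let $[z^l]$ extract the coefficient of $z^l$. The TCW estimator of order $k$ is
\[
\widehat V_{\mathrm{TCW}}=\frac1n\sum_{i=1}^nW_iY_i,\qquad
W_i=\sum_{l=0}^k\,[z^l]\left\{\exp\Big(\frac{D^2(z^2-1)}{2\pi}\Big)\prod_{t=1}^Tw_t(z,X_{t,i})\right\}.
\]
The weights may be negative, and no patient is excluded for having too many deviations. At the level of the hidden states, the product represents the guideline at $z=0$ and the regime at $z=1$. The exponential factor equals one at $z=1$. It makes the growth bound for the series the same in all complex directions, which produces the sharp constant.

\begin{lemma}[Bias and Variance]\label{lem:bv}
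There are universal positive constants $c_0,C_0,C$ such that the following holds under (B1)--(B3). Let $2\le R\le c_0/\delta$, $h=1/\{C_0(R+v)\}$ and $k\ge1$. Then:
\begin{itemize}
\item[(i)] $|\E\widehat V_{\mathrm{TCW}}-V(\bm\psi)|\le e^{CD^2R^2}R^{-k}$.
\item[(ii)] $\operatorname{Var}(\widehat V_{\mathrm{TCW}})\le n^{-1}e^{CD^2R^2}C^k(1+v/R^2)^k$.
\item[(iii)] Take $R=2$. For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that, if $\delta\le c_\eta$ and $k\ge(1+\eta)D^2/\pi$, the absolute bias is at most $C_\eta e^{-c_\eta D^2}$.
\end{itemize}
\end{lemma}

All stage-wise bounds in the proof are conditional on $S_t$. The lemma therefore also holds when cutoffs and thresholds are known functions of observed components of $S_t$, such as baseline covariates or earlier treatments.

\subsection{Computational Implementation}

For each patient, start from the degree-$k$ Taylor polynomial of the exponential factor. Multiply in turn by $w_t(z,X_{t,i})$ for $t=1,\dots,T$, dropping powers above $z^k$, and add the resulting coefficients. Given the kernel values, this takes $O(Tk^2)$ arithmetic operations.

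\section{Minimax Analysis}\label{sec:minimax}

\subsection{The Limit to Borrowing}

In Lemma~\ref{lem:bv}, each order of the expansion multiplies the variance by about $v$. The next lemma shows why no estimator avoids this cost. An outcome may respond to how much more treatment a patient received than expected. A slight hidden difference between patients can imitate that excess, so that the entire biomarker history reveals almost nothing about it.

Fix $\eta\in(0,1/4]$. Let $G$ be the mixture of a point mass at zero, with weight $1-\eta$, and the standard Cauchy law, with weight $\eta$. Put $f=G*\phi$.

\begin{lemma}[Hidden Excess Treatment]\label{lem:hidden}
There are constants $b_0,C$, depending only on $\eta$, such that for $b_0\le b\le N^{1/8}$ there is an odd function $\ell$ with $|\ell|\le C$ and the following properties. Let $\theta$ be uniform on $[-N^{1/8},N^{1/8}]$. Given $\theta$, let $X_1,\dots,X_N$ be independent with density $f_\theta=f\,(1+\theta\ell/\sqrt N)$. Put $\sigma^2=\int\ell^2f$ and
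\[
Z^\psi=\frac1{\sqrt N}\sum_{t=1}^N\{2\I(X_t\le\psi)-1\}-\sigma^2\theta .
\]
\begin{itemize}
\item[(i)] $\E[Z^\psi\mid\theta]=2\sqrt N\int_0^\psi f_\theta$ and $\operatorname{Var}(Z^\psi\mid\theta)\le1$. The law of $Z^0$ is symmetric.
\item[(ii)] If $|H|\le1$ and $\int x^lH(x)\phi(x)\,dx=0$ for $0\le l<q$, then
\[
\big\|\E[H(Z^0)\mid X_1,\dots,X_N]\big\|_2\le C_{q,\eta}\,(b^{-q/2}+N^{-1/16}).
\]
\item[(iii)] If $b=\frac12\sqrt{\log N}$ and $N$ is large, every $f_\theta$ is the convolution of $\phi$ with a probability law. If $b=N^{1/8}$ and $\eta=1/4$, every $f_\theta$ satisfies the bounds in (B2$'$) with a universal constant $M_0$.
\end{itemize}
\end{lemma}

\subsection{Sample Size for Estimation and Regime Selection}

\begin{theorem}[Minimax Sample Size]\label{thm:main}
Assume (B1)--(B3) and fix $\epsilon\in(0,1)$. As $\delta\to0$ and $T\delta^2\to\infty$, at any relative speed,
\[
\log n_\epsilon(T,\delta)=\frac{1+o(1)}{2\pi}\,T\delta^2\log\log(1/\delta).
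\]
The upper bound is attained by TCW with $R=2$ and $k=\{1+o(1)\}T\delta^2/\pi$, and holds for every regime with $\max_t|\psi_t|\le\delta$.
\end{theorem}

If the true biomarkers $U_t$ were observed, one could use IPW with the propensities $p^a(U_t)$. By Lemma~\ref{lem:kernel}(ii), its weight has second moment at most $\prod_t\sup_u\{1+\mu_t^2/(p^1p^0)\}\le e^{CD^2}$. The factor $\log\log(1/\delta)$ is thus due to their being hidden.

Choosing a good cutoff is exactly as hard as evaluating one.

\begin{corollary}[Regime Selection]\label{cor:select}
Fix $\epsilon\in(0,1/2)$. The formula in Theorem~\ref{thm:main} also holds for the smallest $n$ at which some data-dependent $\widehat\psi\in[-\delta,\delta]$ satisfies $\max_{|\psi|\le\delta}V(\psi)-\E V(\widehat\psi)\le\epsilon$ in every model obeying (B1)--(B3).
\end{corollary}

\subsection{Rates of Convergence over Long Horizons}

We next hold $D$ fixed. This is the scale on which a shift can change the value by an amount of order one. A typical patient may still deviate at order $\sqrt T$ stages.

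\begin{theorem}[Minimax Rate]\label{thm:rate}
Assume (B1)--(B3). Fix $D>0$, let $\delta=D/\sqrt T$, and let $n,T\to\infty$. Put
\[
k_n=\frac{\log n}{\log(\log n+\sqrt{\log T})}.
\]
If $k_n\to\infty$, then $\log\cR_n=-\{\frac12+o(1)\}k_n\log k_n$, and TCW attains this rate. If $k_n$ is bounded, then $\cR_n$ is bounded away from zero.
\end{theorem}

In particular, if $\log T=(\log n)^\beta$ for a fixed $\beta>0$, then
\[
\cR_n=n^{-\min(1/2,\,1/\beta)+o(1)},
\]
and in general uniformly consistent estimation is possible exactly when $\log\log T=o(\log n)$. By comparison, the estimators in Lemma~\ref{lem:discard} fail once $T$ exceeds a constant multiple of $(\log n)^2$. Optimal borrowing remains nearly parametric up to $T=\exp\{(\log n)^2\}$.

\subsection{Unknown Noise Distribution}\label{sec:smooth}

Most of the gain does not depend on Gaussian noise.

\begin{theorem}[Smooth Noise]\label{thm:smooth}
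Define $n_\epsilon$ with (B2$'$) in place of (B2), where $M\ge M_0$, and fix $\epsilon\in(0,1)$. There are $c,C>0$, depending only on $\epsilon$ and $M$, such that whenever $C\delta^{-2}\le T\le c\delta^{-3}$,
\[
c\,T\delta^2\log(1/\delta)\le\log n_\epsilon(T,\delta)\le C\,T\delta^2\log(1/\delta).
\]
\end{theorem}

The estimator here is simpler. It uses one piecewise linear kernel on the window $[-\delta,\delta]$, followed by the same truncation.

\section{Discussion}\label{sec:discussion}

\citet{si} argue that strict compatibility wastes information. For guideline data with a noisy biomarker, our results measure that waste and show how to recover all of it, to first order in the logarithm of the sample size. The difficulty of evaluating a regime is governed mainly by the squared distance $T\delta^2$ between its thresholds and the guideline, rather than by the number of deviations.

The results have limits. The assumption that noise acts only through treatment fails if, for example, patients change their behaviour on seeing a test result. The sample size remains exponential in $T\delta^2$, and Theorem~\ref{thm:main} shows that only further assumptions can remove this. The universal constants have not been optimized and $\log\log(1/\delta)$ grows slowly, so the formulas should not be used directly for study planning. We have not examined finite-sample performance. Augmented versions of TCW, and designs in which clinicians sometimes depart from the guideline, are natural next steps.

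\clearpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Materials}\end{center}

\section{Basic Identities and Cited Results}

Positive constants $c,C$ may change from line to line. They never depend on $n$, $T$, $\delta$ or the model.

\paragraph{The value functional.}
For bounded complex functions $q_t^a$ of the state, define
\[
\cV[q]=\sum_{\bar{\bm a}\in\{0,1\}^T}\int y(s_{T+1})\,P_0(ds_1)\prod_{t=1}^Tq_t^{a_t}(s_t)\,P_t(ds_{t+1}\mid s_t,a_t).
\]
This is linear in each pair $q_t=(q_t^1,q_t^0)$. Integrating backwards from stage $T$ gives
\begin{equation}\label{eq:norm}
|\cV[q]|\le\prod_{t=1}^T\sup_s\{|q_t^1(s)|+|q_t^0(s)|\}.
\end{equation}
By (B1), $X_t$ enters the later mechanisms only through $A_t$. Integrating it out shows that, for bounded functions $g_t$,
\begin{equation}\label{eq:gform}
\E\Big[Y\prod_tg_t(X_t)\Big]=\cV\big[(g_t^1,g_t^0)_t\big],\qquad
V(\bm\psi)=\cV\big[(p^1+\mu_t,\,p^0-\mu_t)_t\big].
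\end{equation}
These identities also hold under (B2$'$), with $f_t(x\mid s)$ replacing $\phi(x-u)$ in all definitions. For $p>0$ and complex $e$, the bound $\sqrt{1+x}\le1+x/2$ and the triangle inequality give
\begin{equation}\label{eq:mod}
|p+e|\le p+\Re e+\min\{|e|^2/(2p),\,2|e|\}.
\end{equation}
The second bound also holds for $p=0$.

\paragraph{Two-point bound.}
If two models have values $\pm V$, and their data laws are at total variation distance $\TV$, every estimator has mean absolute error at least $|V|(1-\TV)$ in one of them. Suppose that $\bar{\bm X}$ has the same law in both, $Y\in\{-1,1\}$ and $\E[Y\mid\bar{\bm X}]=\pm g(\bar{\bm X})$. The squared Hellinger distance for one patient is $2\E(1-\sqrt{1-g^2})\le2\|g\|_2^2$. Hence
\begin{equation}\label{eq:lecam}
\TV\le\sqrt{2n}\,\|g\|_2,\qquad \cR_n\ge|V|\,(1-\sqrt{2n}\,\|g\|_2).
\end{equation}

\paragraph{Cited results.}
\begin{itemize}
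\item[(F1)] The orthonormal Hermite functions $\mathfrak h_l$, each a degree-$l$ polynomial times $e^{-x^2/2}$, satisfy $|\mathfrak h_l|\le1$ \citep{indritz}. For $\lambda>0$, Mehler's formula gives
\[
\sum_{l\ge0}e^{-2\lambda l}\mathfrak h_l(x)^2=\{\pi(1-e^{-4\lambda})\}^{-1/2}e^{-x^2\tanh\lambda}.
\]
\item[(F2)] Let $1\le L<m/2$. Suppose a function $\{0,1\}^m\to\{0,1\}$ depends only on the number of ones and is constant when that number exceeds $L$. Then it is approximated within $1/3$, at every point, by a real polynomial of degree at most $C\sqrt{mL}$ \citep{paturi}.
\item[(F3)] Rosenthal's inequality: for independent centred $\xi_t$ and an integer $q\ge1$, $\E(\sum\xi_t)^{2q}\le C_q\{(\sum\E\xi_t^2)^q+\sum\E\xi_t^{2q}\}$.
\end{itemize}

\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma \ref{lem:discard}}
\begin{proof}
Take $U_t=0$ for all $t$, and either $Y\equiv1$ or $Y\equiv-1$. Covariates and treatments have the same law in the two models. A patient's number of deviations is binomial with success probability $\Phi(\delta)-1/2\ge\delta/3$. By Chernoff's bound, it is at most $T\delta/6$ with probability at most $e^{-T\delta/24}$. The data used by the estimator therefore have laws within $ne^{-T\delta/24}$ in total variation. Apply the two-point bound.
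\end{proof}

\subsection{Proof of Lemma \ref{lem:kernel}}
\begin{proof}
Drop the index $t$ and write $F=Q_jE_j$.

\medskip\noindent\textbf{Size and spectrum.}
We have $E(y)=\frac12\int_1^3e^{\ii\xi y}d\xi$ and $E(0)=1$, and $|E(y)|\le C/(1+|y|)$ on the strip $|\Im y|\le1$. Since $E_j$ is a combination of $E^{j+1},\dots,E^{2j}$, its frequencies lie in $[j+1,6j]$. Multiplication by a polynomial preserves this, so the same is true of $F$ and its derivatives. By the binomial theorem, $1-E_j$ is divisible by $(1-E)^j$. Thus $F$ and $Q_j$ have the same derivatives at zero of orders $0,\dots,j-1$.

On the strip, $|E_j(y)|\le C^j(1+|y|)^{-j-1}$. Since $|\psi|\le h\le1$, we also have $|Q_j(y)|\le e^{3/2}(1+|y|)^{j-1}/(j-1)!$. Cauchy's estimate on unit circles gives
\begin{equation}\label{eq:F}
|F^{(l)}(y)|\le\frac{C^j\,l!}{j!\,(1+|y|)^2}\qquad(y\in\mathbb R,\ 0\le l\le j).
\end{equation}
The case $l=j$ proves (i).

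\medskip\noindent\textbf{Effect on the treated arm.}
Let $\zeta$ be standard normal. Completing the square,
\begin{equation}\label{eq:chi}
\chi(y):=e^{-3h^2y^2/2}\phi(hy-u)=\frac{e^{-3u^2/8}}{\sqrt{2\pi}}\;\E\,e^{2\ii\zeta(hy-u/4)}.
\end{equation}
As $\E|\zeta|^j\le j!$, this gives $\|\chi^{(j)}\|_\infty\le j!\,(2h)^je^{-3u^2/8}$. By changes of variable,
\[
\gamma_j^1(u)=\psi\,\Re\int_{-\infty}^0F^{(j)}\chi,\qquad
\mu(u)=\psi\int_0^1e^{3s^2\psi^2/2}\chi(s\psi/h)\,ds .
\]
The second formula gives $|\mu(u)|\le2\delta e^{-3u^2/8}$. Integrating the first by parts $j$ times,
\[
\int_{-\infty}^0F^{(j)}\chi=\sum_{l=0}^{j-1}(-1)^lQ_j^{(j-1-l)}(0)\,\chi^{(l)}(0)+(-1)^j\int_{-\infty}^0F\chi^{(j)} .
\]
By the definition of $Q_j$, the sum equals
\[
\int_0^1e^{3s^2\psi^2/2}\sum_{l=0}^{j-1}\frac{\chi^{(l)}(0)}{l!}\Big(\frac{s\psi}{h}\Big)^lds .
\]
Taylor's theorem and \eqref{eq:F} with $l=0$ now yield
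\[
|\gamma_j^1(u)-\mu(u)|\le\delta\,(e^{3/2}/j!+\|F\|_1)\,\|\chi^{(j)}\|_\infty\le\delta(Ch)^je^{-3u^2/8}.
\]

\medskip\noindent\textbf{Total mass.}
We have $\gamma_j^1+\gamma_j^0=\psi\,\Re\int_{\mathbb R}F^{(j)}\chi$. Insert \eqref{eq:chi}. The integral $\int F^{(j)}(y)e^{2\ii\zeta hy}dy$ vanishes unless $2h|\zeta|\ge j+1$. Since $(j+1)^2\ge4j$,
\[
|\gamma_j^1(u)+\gamma_j^0(u)|\le\delta\,C^j\,e^{-j/(2h^2)}.
\]
The number $e^{-1/(4h^2)}$ is at most $e^{-v^2}=\delta$ and also at most $4h$. Hence $e^{-j/(2h^2)}\le\delta(4h)^j$, which proves (iii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:bv}}
\begin{proof}
Take $C_0=2C_1$, so that $h\le1/(2v)$ and $C_1hR\le1/2$. Since $\delta R\le c_0$ and $\delta\le c_0/2$, a small $c_0$ ensures $\delta\le h$. Thus Lemma~\ref{lem:kernel} applies. Define
\[
e_t^a(z,u)=\sum_{j\ge1}z^j\{\gamma_{t,j}^a(u)-\gamma_{t,j-1}^a(u)\}.
\]
These series converge uniformly in $u$ on a neighbourhood of the disc $|z|\le R$. On that disc, summing geometric series gives
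\begin{equation}\label{eq:e}
\begin{gathered}
|e_t^1|\le C\delta|z|e^{-3u^2/8},\qquad
|e_t^1-z\mu_t|\le C\delta h|z|(1+|z|),\\
|e_t^1+e_t^0|\le C\delta^2h|z|(1+|z|).
\end{gathered}
\end{equation}
At $z=1$ the series telescope to $e_t^1=\mu_t$ and $e_t^0=-\mu_t$. Put
\[
\Gamma(z)=\exp\{D^2(z^2-1)/(2\pi)\}\;\cV\big[(p^1+e_t^1,\,p^0+e_t^0)_t\big].
\]
This function is analytic near the disc. By \eqref{eq:gform} and multilinearity, $\Gamma(1)=V(\bm\psi)$ and $\E\widehat V_{\mathrm{TCW}}=\sum_{l\le k}[z^l]\Gamma$. For $1<r\le R$, Cauchy's estimate therefore gives
\begin{equation}\label{eq:bias}
|\E\widehat V_{\mathrm{TCW}}-V(\bm\psi)|\le\frac{r^{-k}}{r-1}\max_{|z|=r}|\Gamma(z)|.
\end{equation}

\medskip\noindent\textbf{General bias bound.}
Apply \eqref{eq:mod} to $p^1+e_t^1$ and $p^0-e_t^1$. The linear terms cancel, leaving
\begin{equation}\label{eq:stage}
|p^1+e_t^1|+|p^0+e_t^0|\le1+\frac{|e_t^1|^2}{2p^1p^0}+|e_t^1+e_t^0|.
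\end{equation}
Since $p^1p^0\ge ce^{-u^2/2}/(1+|u|)$, the ratio $e^{-3u^2/4}/(p^1p^0)$ is bounded and tends to zero as $|u|\to\infty$. By \eqref{eq:e}, the right side of \eqref{eq:stage} is at most $1+C\delta^2R^2$. Hence $|\Gamma|\le e^{CD^2R^2}$ by \eqref{eq:norm}, and \eqref{eq:bias} with $r=R$ proves (i).

\medskip\noindent\textbf{Variance.}
Let $|z|=r\le r_0:=1/(2C_1)$. Lemma~\ref{lem:kernel}(i) gives $\int|w_t(z,x)-1|^2dx\le Cr^2\delta^2/h$. The conditional mean of $w_t(z,X_t)-1$ is $e_t^1+e_t^0$. Therefore, given $S_t$ and everything earlier, the second moment of $|w_t(z,X_t)|$ is at most $1+C\delta^2(1+r^2/h)$. Iterating,
\[
\E\Big|\prod_tw_t(z,X_t)\Big|^2\le\exp\{CD^2(1+r^2/h)\}.
\]
The exponential factor in the definition of $W_i$ has modulus at most one on this circle. Cauchy's formula and Minkowski's inequality give $\|W_i\|_2\le2r^{-k}\exp\{CD^2(1+r^2/h)\}$. Choose $r^2=\min(r_0^2,hR^2)$. Then $r^2/h\le R^2$ and $r^{-2}\le C(1+v/R^2)$, which proves (ii).

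\medskip\noindent\textbf{Sharp bias bound.}
Let $R=2$, so that $h\to0$ as $\delta\to0$. We claim that for each $\eta'>0$ and all sufficiently small $\delta$,
\begin{equation}\label{eq:sharp}
|p^1+e_t^1|+|p^0+e_t^0|\le1+\delta^2\{(\Im z)^2/\pi+\eta'\}\qquad(|z|\le2,\ u\in\mathbb R).
\end{equation}
For $|u|$ beyond a constant $u_0(\eta')$, this follows from \eqref{eq:e} and \eqref{eq:stage}. For $|u|\le u_0$, both $p^a$ are bounded below, and \eqref{eq:e} gives $e_t^1=z\psi_t\phi(u)+o(\delta)$ and $e_t^1+e_t^0=o(\delta^2)$ uniformly. Using $|p+e|=p+\Re e+(\Im e)^2/(2p)+O(|e|^3)$, the left side of \eqref{eq:sharp} equals
\[
1+\frac{\psi_t^2(\Im z)^2\phi(u)^2}{2p^1p^0}+o(\delta^2).
\]
Now $4p^1p^0$ is the probability that a standard bivariate normal vector lies outside the square $[-|u|,|u|]^2$. That square is contained in the disc of radius $\sqrt2|u|$, so $4p^1p^0\ge e^{-u^2}$. Hence $\phi^2/(p^1p^0)\le2/\pi$, proving \eqref{eq:sharp}.

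Since $\Re(z^2)+2(\Im z)^2=|z|^2$, \eqref{eq:norm} and \eqref{eq:sharp} give
\[
|\Gamma(z)|\le\exp\big[D^2\{(|z|^2-1)/(2\pi)+\eta'\}\big]\qquad(|z|\le2).
\]
Take $r^2=1+\eta$ in \eqref{eq:bias}. For $k\ge(1+\eta)D^2/\pi$, the bias is at most
\[
C_\eta\exp\Big[-D^2\Big\{\frac{(1+\eta)\log(1+\eta)-\eta}{2\pi}-\eta'\Big\}\Big].
\]
The expression in braces is positive for small $\eta'$, which proves (iii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:hidden}}
\begin{proof}
Constants may depend on $\eta$.

\medskip\noindent\textbf{Construction.}
The density $f$ is even, $c\le(1+x^2)f(x)\le C$, and $|f'|\le Cf$. It follows that
\[
f(x-y)\le C(1+y^2)f(x),\qquad|f(x-y)-f(x)|\le C|y|(1+y^2)f(x).
\]
Let $J(x)=2\I(x\le0)-1$. Fix an even Schwartz probability density $K$ whose Fourier transform $\widehat K$ is supported in $[-1,1]$. Put $K_b(y)=bK(by)$ and $\ell_0=\{(fJ)*K_b\}/f$, an odd function. Since $J(x-y)\ne J(x)$ requires $|y|\ge|x|$,
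\[
|\ell_0(x)-J(x)|\le\int K_b(y)\{C|y|(1+y^2)+2\I(|y|\ge|x|)\}\,dy\le\frac Cb+\frac C{1+b|x|}.
\]
So $\ell_0$ is bounded and $\int(\ell_0-J)^2f\le C/b$. Let $\ell=\kappa\ell_0$ be the projection of $J$ onto $\ell_0$ in $L^2(f)$. For large $b_0$ we have $|\kappa|\le2$, $|\theta\ell|/\sqrt N\le1/2$, and
\begin{equation}\label{eq:proj}
\int J\ell f=\sigma^2,\qquad\rho^2:=1-\sigma^2=\int(J-\ell)^2f\le C/b\le1/2 .
\end{equation}
In particular, $f_\theta$ is a density. Part (i) follows from \eqref{eq:proj}, from $\int Jf=0$, and from invariance of the law of $(\theta,X_1,\dots,X_N)$ under a change of all signs.

\medskip\noindent\textbf{The conditional law of $\theta$.}
Write $\tau=N^{1/8}$, $\ell_N=N^{-1/2}\sum_t\ell(X_t)$ and $J_N=N^{-1/2}\sum_tJ(X_t)$. Uniformly in $|\vartheta|\le\tau$,
\[
\Big|\sum_t\log\Big(1+\frac{\vartheta\ell(X_t)}{\sqrt N}\Big)-\vartheta\ell_N+\frac{\sigma^2\vartheta^2}2\Big|
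\le\Xi:=\tau^2\Big|\frac1N\sum_t\ell(X_t)^2-\sigma^2\Big|+\frac{C\tau^3}{\sqrt N}.
\]
By oddness, $\int\ell^2f_\theta=\sigma^2$, so $\E\Xi\le CN^{-1/8}$. The conditional law of $\theta$ given the $X_t$ is thus within $2\Xi$, in total variation, of $\mathcal N(\ell_N/\sigma^2,\sigma^{-2})$ conditioned on $[-\tau,\tau]$.

Let $\zeta$ be an independent standard normal. Given $\theta$, the variable $\ell_N/\sigma^2+\zeta/\sigma$ has mean $\theta$ and variance at most $C$. By Chebyshev's inequality, it lies outside $[-\tau,\tau]$ with probability at most
\[
\frac1{2\tau}\int_{-\tau}^\tau\min\{1,C(\tau-|\vartheta|)^{-2}\}\,d\vartheta\le C/\tau .
\]
The expected total variation distance between the conditional law of $\theta$ and the unconditioned normal law is therefore at most $CN^{-1/8}$. As this distance is at most one, its $L^2$ norm is at most $CN^{-1/16}$. Since $Z^0=J_N-\sigma^2\theta$, we obtain
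\begin{equation}\label{eq:post}
\big\|\E[H(Z^0)\mid X_1,\dots,X_N]-H_\sigma(J_N-\ell_N)\big\|_2\le CN^{-1/16},
\end{equation}
where $H_\sigma(x)=\E H(x+\sigma\zeta)$.

\medskip\noindent\textbf{Use of the vanishing moments.}
The entire function $\mathcal H(z)=\int H(x)\phi(x-z)\,dx$ has a zero of order at least $q$ at the origin, and $|\mathcal H(z)|\le e^{(\Im z)^2/2}$. Applying the maximum principle to $\mathcal H(z)/z^q$ on the unit disc gives $|\mathcal H(z)|\le2|z|^qe^{(\Im z)^2/2}$ for all $z$. A Gaussian integral shows that $\E\phi(x-\ii\rho\zeta)$ is the $\mathcal N(0,\sigma^2)$ density at $x$. Since $\rho^2\le1/2$, Fubini's theorem applies and gives
\[
|H_\sigma(x)|=|\E\mathcal H(x+\ii\rho\zeta)|\le C_q(|x|+\rho)^q .
\]
Given $\theta$, the variables $(J-\ell)(X_t)$ are independent and bounded. By \eqref{eq:proj}, they have mean zero and variance at most $C/b$. By (F3) and $N\ge b$,
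\[
\E(J_N-\ell_N)^{2q}\le C_q(b^{-q}+N^{1-q}b^{-1})\le C_qb^{-q}.
\]
Together with \eqref{eq:post}, this proves (ii).

\medskip\noindent\textbf{Membership in the models.}
Write $K_b=\phi*\widetilde K_b$, where $\widetilde K_b$ has Fourier transform $\widehat K(\xi/b)e^{\xi^2/2}$. Fourier inversion and two integrations by parts give $|\widetilde K_b(x)|\le Ce^{b^2}/(1+x^2)$. The odd function $\omega=\kappa(fJ)*\widetilde K_b$ obeys a bound of the same form, and
\[
f_\theta=\phi*(G+\theta N^{-1/2}\omega).
\]
If $b^2=(\log N)/4$, the perturbation is at most $CN^{-1/8}/(1+x^2)$ in absolute value. For large $N$ it is dominated by the Cauchy part of $G$. It integrates to zero, so the measure in parentheses is a probability law.

Finally, differentiating $K_b$ gives $|(f\ell)'|\le Cbf$ and $|(f\ell)''|\le Cb^2f$. If $b=N^{1/8}$, then $b^2|\theta|/\sqrt N\le1$. Hence $f_\theta\ge f/2$, $|f_\theta'|\le Cf$ and $|f_\theta''|\le C$, which completes (iii).
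\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Write $\Lambda=D^2\log\log(1/\delta)/(2\pi)=(D^2/\pi)\log v$, and fix $\eta\in(0,1/4]$.

\medskip\noindent\textbf{Upper bound.}
Take $R=2$ and $k=\lceil(1+\eta)D^2/\pi\rceil$. By Lemma~\ref{lem:bv}(ii), the variance is at most $n^{-1}\exp\{(1+\eta+o(1))\Lambda\}$. If $\log n\ge(1+2\eta)\Lambda$, this is eventually below $e^{-D^2}$. With Lemma~\ref{lem:bv}(iii), we obtain
\begin{equation}\label{eq:rmse}
\big\|\widehat V_{\mathrm{TCW}}-V(\bm\psi)\big\|_2\le C_\eta e^{-c_\eta D^2}\to0,
\end{equation}
uniformly over models and regimes. Since $\eta$ is arbitrary, $\limsup\log n_\epsilon/\Lambda\le1$.

For the lower bound we divide the stages into blocks. Each block produces a hidden sign that is almost always $+1$ under the regime, and whose conditional mean given the biomarkers is almost zero under the guideline. We then combine the signs.

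\medskip\noindent\textbf{A bounded function with vanishing moments.}
Let $q$ be a large integer and $x_q=(1+\eta)\sqrt{2q}$. We first prove a restricted-range inequality in the manner of \citet{ms}. If $P$ is a polynomial of degree below $q$, then $P\phi$ lies in the span of $\mathfrak h_0,\dots,\mathfrak h_{q-1}$. By (F1), its coefficients are at most $\|P\phi\|_1$ in absolute value, and
\[
|P(x)|\phi(x)\le C_\lambda\,q\,\|P\phi\|_1\exp(\lambda q-\tfrac12x^2\tanh\lambda).
\]
Choose $\lambda>0$ with $\tanh\lambda\ge\lambda/(1+\eta)$. Integration gives $\int_{x_q}^\infty|P|\phi\le C_\eta qe^{-\eta\lambda q}\|P\phi\|_1$. For large $q$, therefore,
\[
\Big|\int_{x_q}^\infty P\phi\Big|\le\int_{-\infty}^{x_q}|P|\phi .
\]
By the Hahn--Banach theorem in $L^1((-\infty,x_q),\phi)$, the functional $P\mapsto-\int_{x_q}^\infty P\phi$ is represented by a function $H$ on $(-\infty,x_q)$ with $|H|\le1$. Set $H=1$ on $[x_q,\infty)$. Then $\int x^lH\phi=0$ for $0\le l<q$.

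\medskip\noindent\textbf{The blocks.}
Keep $q$ fixed as $\delta\to0$ and $D\to\infty$. Put
\[
d^2=\pi q\Big(\frac{1+2\eta}{1-2\eta}\Big)^2,\qquad N=\lceil d^2/\delta^2\rceil,\qquad m=\lfloor T/N\rfloor=\{1+o(1)\}D^2/d^2 .
\]
Use $m$ independent copies of the construction in Lemma~\ref{lem:hidden}, with $b=\frac12\sqrt{\log N}$, on consecutive blocks of $N$ stages. By Lemma~\ref{lem:hidden}(iii), we can realize them under (B2) by drawing the $U_t$ in block $i$ independently, given $\theta_i$, from the appropriate mixing law. Put $U_t=0$ at any remaining stages. The state stores the $\theta_i$ and the treatments, and hence
\[
Z_i=N^{-1/2}\sum_{t\in\text{block }i}(2A_t-1)-\sigma^2\theta_i .
\]
At the end it draws independent signs $B_i\in\{-1,1\}$ with means $H(Z_i)$.

Under the regime $\psi=\delta$, Lemma~\ref{lem:hidden}(i) and $f\ge(1-\eta)\phi$ give, for small $\delta$,
\[
\E[Z_i\mid\theta_i]\ge(1-2\eta)\sqrt{2/\pi}\,d=(1+2\eta)\sqrt{2q}.
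\]
Chebyshev's inequality then gives $P(B_i=-1)\le P(Z_i<x_q)\le\alpha:=1/(2\eta^2q)$.

Under the guideline, the variables $r_i=\E[B_i\mid\bar{\bm X}]$ are independent, and Lemma~\ref{lem:hidden}(ii) gives
\begin{equation}\label{eq:ri}
\|r_i\|_2^2\le C_{q,\eta}\,v^{-q}.
\end{equation}

\medskip\noindent\textbf{Combining the signs.}
Fix $\epsilon'>0$ with $1-3\epsilon'>\epsilon$. Let $\nu$ be the number of negative signs and $L=\lceil\sqrt\alpha\,m\rceil$. Apply (F2) to the function equal to $\nu\bmod2$ for $\nu\le L$ and to zero otherwise, and call the resulting polynomial $P$. Then $P_1=\frac35(1-2P)$ satisfies $|P_1|\le1$ everywhere on the cube, and $(-1)^\nu P_1\ge1/5$ when $\nu\le L$.

By Weierstrass's theorem, some odd polynomial maps $[-1,1]$ into itself and $[1/5,1]$ into $[1-\epsilon',1]$. Let $P_2$ be its composition with $P_1$. For large $m$, the degree of $P_2$ is at most $C_{\epsilon'}\alpha^{1/4}m$. Choose $q$ so large that this is at most $\eta m$ and that $\sqrt\alpha\le\epsilon'$. Define
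\[
\Psi(\bm B)=P_2(\bm B)\prod_{i=1}^mB_i=\sum_{I\subseteq\{1,\dots,m\}}\Psi_I\prod_{i\in I}B_i .
\]
Then $|\Psi|\le1$, and $\Psi_I=0$ unless $|I|\ge(1-\eta)m$. By Parseval's identity, $\sum_I|\Psi_I|\le2^{m/2}$.

Consider the two models in which $Y\in\{-1,1\}$ has mean $\pm\Psi(\bm B)$. Under the regime, Markov's inequality gives $P(\nu>L)\le\sqrt\alpha\le\epsilon'$. Their values are therefore $\pm V$ with $V\ge1-3\epsilon'$. Under the guideline, $\E[Y\mid\bar{\bm X}]=\pm g$ with $g=\sum_I\Psi_I\prod_{i\in I}r_i$. By independence and \eqref{eq:ri},
\begin{equation}\label{eq:g}
\|g\|_2^2\le2^m\|r_1\|_2^{2(1-\eta)m}
\le\exp\Big[-\Big\{(1-\eta)\Big(\frac{1-2\eta}{1+2\eta}\Big)^2-o(1)\Big\}\Lambda\Big].
\end{equation}
If $\log n/\Lambda$ is below the constant in braces by a fixed amount, then $n\|g\|_2^2\to0$, and \eqref{eq:lecam} gives $\cR_n>\epsilon$ eventually. Since $\eta$ is arbitrary, $\liminf\log n_\epsilon/\Lambda\ge1$.
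\end{proof}

\subsection{Proof of Corollary \ref{cor:select}}
\begin{proof}
Under thresholds $\bm\psi$, the outcome can be generated from the vector $(X_t-U_t-\psi_t)_t\sim\mathcal N(-\bm\psi,I)$ and independent randomness, by a map that does not depend on $\bm\psi$. Pinsker's inequality gives $|V(\bm\psi)-V(\bm\psi')|\le\|\bm\psi-\bm\psi'\|_2$. Maximize TCW over $\lceil D^2\rceil+1$ equally spaced common thresholds in $[-\delta,\delta]$. When $\log n\ge(1+2\eta)\Lambda$, \eqref{eq:rmse} bounds the expected regret by $2/D+C_\eta D^2e^{-c_\eta D^2}\to0$.

Conversely, the two models in the preceding proof have value functions $\pm V_+(\psi)$, with $V_+(\delta)\ge1-3\epsilon'$ and $|V_+(0)|\le\|g\|_2\to0$. Compare any $\widehat\psi$ with $\delta$ in the first model and with $0$ in the second. The two expected regrets sum to at least $V_+(\delta)-V_+(0)-2\,\TV$. When $n\|g\|_2^2\to0$, this is at least $1-3\epsilon'-o(1)$, which exceeds $2\epsilon$ if $\epsilon'$ was chosen small enough.
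\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
\begin{proof}
Constants may depend on $D$. Each case below may be treated along a subsequence. If $\sqrt{\log T}\le\log n$, then $k_n\log k_n\sim\log n$.

\medskip\noindent\textbf{Upper bound.}
Suppose $k_n\to\infty$. If $T\ge\log n$, take $k=\lfloor k_n\rfloor$ and $R=\sqrt k/D$. Then $R\to\infty$ and $R\delta=\sqrt{k/T}\to0$, so Lemma~\ref{lem:bv} applies and gives
\[
\cR_n\le C^kR^{-k}\{1+n^{-1/2}(R^2+v)^{k/2}\}.
\]
Since $R^2+v\le C(\log n+\sqrt{\log T})$, we have $(R^2+v)^k\le C^kn$. Hence $\cR_n\le C^kk^{-k/2}$.

If $T<\log n$, take $R=\min\{c_0/\delta,(\log n)^{1/4}\}$ and $k=\lceil\log n/(2\log R)\rceil$. Then $R\to\infty$, both $k$ and $R^2$ are $o(\log n)$, and $v/R^2\to0$. Lemma~\ref{lem:bv} gives $\cR_n\le n^{-1/2+o(1)}$.

\medskip\noindent\textbf{Lower bound.}
An outcome independent of everything else, with mean $\pm(8n)^{-1/2}$, gives $\cR_n\ge cn^{-1/2}$ by \eqref{eq:lecam}. This settles the case $\sqrt{\log T}\le\log n$.

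Otherwise, for a small constant $c_1$, put
\[
k=\lceil D^2\rceil+\Big\lceil\frac{\log(8n)}{\log(c_1\sqrt{\log T})}\Big\rceil=\{1+o(1)\}k_n+O(1),\qquad N=\lfloor T/k\rfloor .
\]
Here $k\le C\sqrt{\log T}$, so $\log N\sim\log T$ and $N\delta\to\infty$. Use $k$ independent blocks as in the proof of Theorem~\ref{thm:main}, with $\eta=1/4$ and $b=\frac12\sqrt{\log N}$. Let $Y\in\{-1,1\}$ have mean $\pm\prod_{i=1}^k\tanh Z_i$. Lemma~\ref{lem:hidden}(ii) with $q=1$ gives $\|g\|_2^2\le(c_1\sqrt{\log T})^{-k}\le1/(8n)$ if $c_1$ is small enough.

Within a block, $Z^\delta=Z^0+2N^{-1/2}\sum_t\I(0<X_t\le\delta)$. Given $\theta$, the count is binomial with mean at least $cN\delta\to\infty$. Also $P(|Z^0|\le2)\ge3/4$. So, with probability at least $1/2$, both $|Z^0|\le2$ and $Z^\delta\ge Z^0+c\delta\sqrt N$. We always have $Z^\delta\ge Z^0$, and $\E\tanh Z^0=0$ by symmetry. Since $\delta\sqrt N\le1$,
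\[
\E\tanh Z^\delta\ge c\,\delta\sqrt N\ge c/\sqrt k .
\]
By independence of the blocks and \eqref{eq:lecam}, $\cR_n\ge\frac12c^kk^{-k/2}$. This matches the upper bound when $k_n\to\infty$, and is bounded below when $k_n$ is bounded.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}
\begin{proof}
Constants may depend on $\epsilon$ and $M$. With suitable constants in the statement, the range of $T$ forces $\delta$ to be small and $D$ to be large.

\medskip\noindent\textbf{Upper bound.}
Let $\gamma_t$ vanish outside $[-\delta,\delta]$ and be affine on each of $[-\delta,0]$ and $(0,\delta]$, with
\[
\int_{-\delta}^0x^l\gamma_t(x)\,dx=-\int_0^\delta x^l\gamma_t(x)\,dx=\frac{\psi_t^{l+1}}{l+1}\qquad(l=0,1).
\]
By scaling, $|\gamma_t|\le C$. A Taylor expansion of $f=f_t(\cdot\mid s)$ at zero gives
\begin{equation}\label{eq:res}
|\gamma_t^1-\mu_t|+|\gamma_t^0+\mu_t|\le C\delta^3 .
\end{equation}
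Use the weights $W_i=\sum_{l\le k}[z^l]\prod_t\{1+z\gamma_t(X_{t,i})\}$, and put $\Gamma(z)=\cV[(p^1+z\gamma_t^1,\,p^0+z\gamma_t^0)_t]$.

Let $F$ be the distribution function of $f$. The Cauchy--Schwarz inequality, applied to $f(x)=\int_{-\infty}^xf'=-\int_x^\infty f'$, gives $f^2\le M\min(F,1-F)$. Hence $\sqrt F$ and $\sqrt{1-F}$ are Lipschitz with constant $\sqrt M/2$, and
\[
|\mu_t|\le\delta\sqrt{Mp^a}+M\delta^2/4\qquad(a=0,1).
\]
Apply \eqref{eq:mod}, using its first bound when $p^a\ge M\delta^2$ and its second otherwise. For $|z|\le2$ this gives $|p^1+z\mu_t|+|p^0-z\mu_t|\le1+C\delta^2$. By \eqref{eq:res} and \eqref{eq:norm}, $|\Gamma(z)|\le e^{CD^2}$ on that disc. Multilinearity, \eqref{eq:norm} and \eqref{eq:res} also give $|\Gamma(1)-V(\bm\psi)|\le(1+C\delta^3)^T-1$. The bias is therefore at most
\[
2^{-k}e^{CD^2}+e^{CT\delta^3}-1 .
\]
This is below $\epsilon/2$ when $k$ is a large multiple of $D^2$ and $T\delta^3$ is small.

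Since $f\le\sqrt M$, on the circle $|z|=\sqrt\delta$ the conditional second moment of $|1+z\gamma_t(X_t)|$ is at most $1+C\delta^2$. As in the proof of Lemma~\ref{lem:bv}, $\E W_i^2\le4\delta^{-k}e^{CD^2}$. A sample with $\log n\ge CD^2\log(1/\delta)$ thus suffices.

\medskip\noindent\textbf{Lower bound.}
Repeat the construction in the proof of Theorem~\ref{thm:main} with $\eta=1/4$ and $b=N^{1/8}$, taking $f_{\theta_i}$ itself as the conditional density of $X_t$ in block $i$, and $f$ at any remaining stages. This satisfies (B2$'$) by Lemma~\ref{lem:hidden}(iii). The bound $V\ge1-3\epsilon'$ is unchanged. Lemma~\ref{lem:hidden}(ii) now gives $\|r_i\|_2^2\le CN^{-1/8}\le C\delta^{1/4}$. Since $m\ge cD^2$, the first inequality in \eqref{eq:g} gives $\|g\|_2^2\le\exp\{-cD^2\log(1/\delta)\}$. The result follows from \eqref{eq:lecam}.
\end{proof}

\end{document}
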